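# Provable limits of annealing for estimating normalizing constants: lower bounds for estimators that can read the model

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds on the sample size of annealing usually withhold the model from the estimator, which sees the density ratio only at its samples. A real estimator holds the model, and can run its own Markov chains, fit a proposal or train a flow. We show that, under a standard cryptographic assumption, this brings no gain in the worst case. We construct explicit models with a prescribed density of states, on which every polynomial-time estimator can be simulated from the energies of its samples alone. This gives tight limits on the guarantees of Chehab, Hyvärinen and Risteski, in exponential families that meet their curvature assumptions along the path. Let $D$ be the parameter distance and $N$ the sample size. The geometric path needs about $D/\sqrt{8\log N}$ distributions, and below this threshold the error in $\log Z$ is at least of order $\sqrt D$. With any number of distributions, its mean squared error $D^2/N$ is optimal, constant included. No pointwise interpolation chosen before sampling improves that order, and no adaptive one beats $4/N$ asymptotically.

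## 1 Introduction

Annealing estimates a normalizing constant by sampling from distributions that lead from a tractable proposal to the target [2, 3]. Chehab, Hyvärinen and Risteski [1] quantified its benefit in exponential families, assuming perfect sampling. Noise-contrastive estimation (NCE) between the two endpoints has an error exponential in the squared parameter distance. The geometric path makes the error polynomial, and a well-tuned arithmetic path makes it constant.

How much further can one go? For estimators that only process density ratios at the sampled points, there are sharp answers [4–9]. But many methods do more, for instance by warping the target or learning a transport map [10, 11]. Information theory cannot limit such methods, because the model determines its normalizing constant and an unbounded computation needs no samples. NP-hardness does not limit them either, because the problem is tractable once the path can be sampled.

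We prove lower bounds for **all polynomial-time estimators** that receive both the model and the samples. We rely on SXDH, a standard assumption of pairing-based cryptography. Some assumption is needed: if P = NP, the constant can be approximated efficiently with no samples [17]. Our results are the following.

1. We construct models that hide their density of states. On these models, any efficient estimator can be simulated by one that sees only the energies of its samples (Theorem 1). This transfers lower bounds with their constants and their dependence on adaptivity.
2. We determine how many distributions the geometric path needs. The exponent $1/8$ found in [1] for binary NCE governs every efficient estimator. Below the resulting threshold, stratified thermodynamic integration is optimal up to a constant (Theorem 2 and Proposition 3).
3. We bound what can be gained by changing the path. The geometric-path guarantee of [1] has the optimal constant, a better order requires adapting the path to samples, and their constant $\pi^2$ cannot be lowered below $4$ (Theorem 4).

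## 2 Background

**Models.** A *model* is a finite set $X$ together with a circuit that computes a statistic $t:X\to\mathcal Y\subset\mathbb R$. Here $X$ is a product of an integer interval and cyclic groups with known orders and generators. The proposal $p_0$ is uniform on $X$, so anyone can sample and evaluate it. We consider the exponential family

$$
p(x;\theta)=p_0(x)\,e^{\theta t(x)-\psi(\theta)},\qquad \theta\in[0,D].
$$

The unnormalized target is $f_1=p_0e^{Dt}$, and the goal is to estimate $\log Z_1=\psi(D)$. Thus $D$ is the parameter distance, and this family is the geometric path.

We call the elements of $\mathcal Y$ *levels*. The *density of states* is $w_y=p_0(t(x)=y)$, so that $Z_1=\sum_y w_ye^{Dy}$.

A model is *$(M,L)$-regular* if $M\le\psi''\le L$ on $[0,D]$. These are the strong convexity and smoothness assumptions of [1], on the segment between proposal and target. Our regular models all have $\log|X|=O(D^2)$ and descriptions of size polynomial in $D$. So $D$ scales like the square root of the dimension.

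**Annealed estimators.** To first order in $1/N$, the mean squared errors (MSE) obtained in [1] are:

- at least $4(e^{MD^2/8}-1)/N$ for NCE without annealing;
- at most $L^2D^2/(MN)$ along the continuous geometric path;
- $\pi^2/N$ along an arithmetic path tuned using $Z_1$, as the overlap vanishes.

**Perfect sampling.** A *query* is an efficiently computable function $\varphi:\mathcal Y\to[0,\infty)$ that is not identically zero. It is answered with a fresh exact sample from the distribution proportional to $p_0(x)\varphi(t(x))$. The geometric path has $\varphi(y)=e^{\theta y}$. Other choices give every pointwise interpolation of $p_0$ and $f_1$, including the $q$-paths [12], the Fisher–Rao geodesic [3] and umbrella distributions [13]. In this paper, "path" refers to these distributions.

**Blind and efficient estimators.** A *blind* estimator receives only the level $t(x)$ of each sample, which has law proportional to $\varphi(y)w_y$. Its running time is unrestricted.

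An *efficient* estimator receives the description of the model and the samples $x$. It is an arbitrary randomized circuit of polynomial size. The samples that it generates by itself, from the proposal or by MCMC, do not count towards $N$.

*Sampling restrictions* limit the number of queries, their form, or their adaptivity. We require an estimator to respect them on every input, which a wrapper can enforce.

**Hardness assumption.** A quantity is *negligible*, written $\mathrm{negl}$, if it decays faster than every inverse polynomial. Two sequences of distributions are *indistinguishable* if every polynomial-size test has negligible advantage in separating them.

SXDH (see [14]) posits an efficient generator that, given $\lambda$, outputs cyclic groups $G_1,G_2,G_T$ of prime order $P\in(2^\lambda,2^{2\lambda})$. The groups have unique encodings, efficient operations, and an efficient nondegenerate bilinear map $G_1\times G_2\to G_T$. Write $[\alpha]_i$ for $\alpha$ times the generator of $G_i$, entrywise for vectors and matrices. The assumption is that, for $i=1,2$ and uniform $\alpha,\beta$, the triple $([\alpha]_i,[\beta]_i,[\alpha\beta]_i)$ is indistinguishable from a uniform triple, given the groups.

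## 3 Models that hide their density of states

An efficient estimator can simulate the proposal, so it can measure the weights of the levels that the proposal visits. We show that all the much rarer levels can be hidden at once.

**Admissible classes.** Let $n$ be a size parameter, with $D$, $|\mathcal Y|$ and $\max_{\mathcal Y}|y|$ polynomially bounded in $n$. Let $\mathcal W$ be a class of probability vectors on $\mathcal Y$ whose entries are all at least $e^{-B}$, where $B$ is polynomially bounded. We call $\mathcal W$ *admissible* if there are a constant $\varepsilon>0$ and a set $\mathcal R\subset\mathcal Y$ of *rare* levels such that, uniformly over $w,w'\in\mathcal W$,

$$
w_y\le e^{-n^{\varepsilon}}\quad(y\in\mathcal R),
\qquad
w_y/w'_y=1+\mathrm{negl}\quad(y\notin\mathcal R).
$$

The rare weights are otherwise arbitrary. When the target is far from the proposal, they are the weights that determine $Z_1$.

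**Theorem 1 (Reading the model does not help).** *Assume SXDH and let $\mathcal W$ be admissible. There is an efficient randomized construction that turns $w\in\mathcal W$ into a model with $\log|X|=O(B+n^\varepsilon)$, such that the following hold uniformly in $w$.*

*(i) Except with negligible probability, the model is faithful: its density of states is $w_y(1+\mathrm{negl})$ at every level $y$.*

*(ii) For every efficient estimator $A$ there is a blind estimator $A'$, independent of $w$ and obeying the same sampling restrictions, whose output on $w$ is indistinguishable from the output of $A$ on the model built from $w$.*

*In particular, suppose that every blind estimator obeying these restrictions has MSE at least $r$ on some $w\in\mathcal W$. Then $A$ has MSE at least $r-\mathrm{negl}$ on some faithful model.*

The proof is in Appendix A. The construction does not depend on $A$, whose running time and sample size may far exceed the size of the model.

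Each rare level is realized by a set whose elements are easy to recognize, but whose size stays hidden even from someone who is given uniform elements of it. We need to control that size both over an exponential range and to negligible relative error. The kernel of a matrix of hidden rank sets the order of magnitude. The set of Groth–Sahai proofs [14] that a committed integer is below a secret threshold sets the leading digits. We use two exact properties of these proofs: all true instances have the same number of valid proofs, and the prover samples uniformly among them.

**Other proposals.** The conditions involving $\mathcal R$ can be dropped if the proposal, too, is available only through the perfect sampler. Multiply all weights by $e^{-n}$ and put the remaining mass on a dummy level. The resulting class is admissible. Apply Theorem 1, and take the recognizable set of non-dummy points as the state space.

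For example, Guo et al. [7, Theorem 1.3] prove that blind estimators need $\Omega(\min\{\Lambda\log h,\Lambda^2\}/\zeta^2)$ samples to reach relative error $\zeta$. Here $\Lambda$ bounds the log partition ratio and $h$ bounds the mean energy. Their two hard instances have $\mathrm{poly}(\Lambda,h)$ levels, with weights at least $e^{-\mathrm{poly}(\Lambda,h)}$. So, for polynomially bounded $\Lambda$, $h$ and $1/\zeta$, their bound extends to efficient estimators that succeed with probability $4/5$.

## 4 Analysis of the hyperparameters

We now apply Theorem 1 with $n=D\to\infty$ and a uniform proposal. Table 1 summarizes the outcome.

| Source of the samples | Upper bound on the MSE | Lower bound for all efficient estimators |
|---|---|---|
| Geometric path, $K$ steps, below the threshold | $O(D^4/K^3)$ | $\Omega(D^4/K^3)$ |
| Whole geometric path | $L^2D^2/(MN)$ [1] | $(1-o(1))D^2/N$, with $M,L\to1$ |
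| Any path chosen before sampling | $L^2D^2/(MN)$ [1] | $\Omega(D^2/N)$ |
| Any path chosen adaptively | $\pi^2/N$ [1], $4/N$ [13] | $(4-o(1))/(N+4\pi^2)$ |

*Table 1. Rows 1 and 3 have fixed $M<1<L$. The cited upper bounds are asymptotic in $N$.*

### 4.1 Number of distributions, $K+1$

The analysis in [1] gives rates for $K=1$ and for $K\to\infty$. The next theorem locates the transition between them.

**Theorem 2 (Large error below the threshold).** *Assume SXDH and fix $\gamma,\eta\in(0,\frac12]$. Consider an efficient estimator that draws $N\ge D$ samples from the proposal, the target and at most $K-1$ other distributions on the geometric path, all chosen adaptively. Suppose that*

$$
\log N\le(1-\gamma)\frac{D^2}{8K^2}.
$$

*Then, for all large $D$, there is a $(1-\eta,1+\eta)$-regular model on which*

$$
\mathrm{MSE}\ge c\,\gamma^4\eta^2\,\frac{D^4}{K^3},
$$

*where $c>0$ is an absolute constant.*

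Two classical blind estimators match this result, one on each side of the threshold. We ignore rounding in the allocation of samples.

**Proposition 3 (Matching upper bounds).** *On every $(M,L)$-regular model, the following hold.*

*(i) For $K\ge2$, stratified thermodynamic integration with $K-1$ distributions has*

$$
\mathrm{MSE}\le\frac{(L-M)^2D^4}{48(K-1)^3}+\frac{LD^2}{N}.
$$

*(ii) Annealed NCE with $K$ equal geometric steps has error at most $\zeta\le1$ with probability at least $9/10$, provided that*

$$
N\ge\frac{64K^3\log(20K)}{\zeta^2}\exp\Big(\frac{LD^2}{8K^2}+\frac{\sqrt L\,D}{K}\Big).
$$

Both results are proved in Appendix B. To compare them, take $N=D^b$ with $b>4$. If

$$
K\le D\sqrt{\frac{1-\gamma}{8b\log D}},
$$

then every efficient estimator has worst-case root mean squared error $\Omega(\sqrt D)$. If instead

$$
K=\Big\lceil D\sqrt{\frac{1+\eta}{8(b-4)\log D}}\ \Big\rceil,
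$$

then annealed NCE has error at most $D^{-1/3}$ with probability $9/10$. The ratio of these two thresholds tends to one as $b\to\infty$ and $\gamma,\eta\to0$. A small relative change in $K$ therefore takes the error from diverging to vanishing.

### 4.2 Choice of path: geometric vs. arbitrary

We now allow any number of distributions.

**Theorem 4 (Limits on the choice of path).** *Assume SXDH. For every efficient estimator that draws $N$ samples, and all large $D$, the following hold.*

*(a) If the queries lie on the geometric path, possibly chosen adaptively, then on some $(1-o(1),1+o(1))$-regular model,*

$$
\mathrm{MSE}\ge(1-o(1))\frac{D^2}{N}.
$$

*(b) Fix $\eta\in(0,\frac12]$. If the queries are arbitrary, but are chosen after reading the model and before receiving any sample, then on some $(1-\eta,1+\eta)$-regular model,*

$$
\mathrm{MSE}\ge\frac{\eta D^2}{600N}.
$$

*(c) If the queries are arbitrary and adaptive, then on some $(1-o(1),1+o(1))$-regular model,*

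$$
\mathrm{MSE}\ge\frac{4-o(1)}{N+4\pi^2}.
$$

*This holds even if $\log Z_1$ is known beforehand to within $1+o(1)$.*

The proof is in Appendix C. Part (a) shows that the bound $L^2D^2/(MN)$ cannot be multiplied by any constant below one. Part (b) shows that a preliminary sampling stage, as in the two-step estimator of [1], cannot be replaced by efficient processing of the model.

Part (c) identifies the best constant. Umbrella sampling from $(p_0+p_1)/2$, where $p_1=f_1/Z_1$ and the same sample serves for both ratios, has asymptotic error [13]

$$
\frac1N\sum_x\frac{2(p_1(x)-p_0(x))^2}{p_0(x)+p_1(x)}\le\frac4N .
$$

So $\pi^2$ can be lowered to $4$, and no further.

## 5 Related work and Limitations

The closest lower bounds are those of Kolmogorov [6] and Guo et al. [7], whose oracle returns only energies, and of Block and Shetty [8], whose estimator sees the density ratio only at its samples. Micaletto [9] proves local minimax bounds in the framework of Kong et al. [5], where the base measure is withheld, and points out that some restriction on the estimator is unavoidable. Theorem 1 shows that polynomial running time is a sufficient restriction in the worst case. Ge, Lee and Lu [22] bound the number of black-box evaluations of a log-concave density. Štefankovič, Vempala and Vigoda [26] study the length of schedules whose steps have bounded variance.

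Our arguments for blind estimators use established methods. The random signs in Appendix B follow Bakhvalov's lower bound for randomized quadrature [18], and the stratification follows Haber [19]. Tilting the base measure by a function with small variance and a large change in mean, as in Appendix C, is also the approach of [7, 9]. Our main contribution is Theorem 1, which makes such bounds hold for estimators that are given the model.

On the computational side, normalizing constants are hard to approximate without samples [23]. Related hardness results concern identity testing [24] and, under cryptographic assumptions, learning to sample [25]. We borrow the proof system of [14] and the hiding of matrix rank [15, 16]. Hiding a cardinality by hiding a rank is also the idea behind lossy functions [28]. We know of no earlier use of these tools to prescribe a whole density of states, or to bound the sample complexity of annealing.

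Our results have four limitations. They depend on SXDH, which fails against quantum algorithms. The hard models are artificial, so learned proposals may still help greatly on natural targets. The perfect sampler supplies only reweightings by functions of $t$, which excludes diffusion paths and the conditioning on coordinates used in self-reducibility [27]. Finally, with a uniform proposal, we do not hide weights that are negligible but larger than $e^{-n^\varepsilon}$ for every $\varepsilon>0$.

## 6 Conclusion

Under SXDH, explicit models can be as hard as their densities of states are for blind estimators. For regular exponential families, this settles how far the guarantees of [1] can be improved in the worst case. Annealed NCE uses essentially the smallest possible number of geometric steps, and its error along the full path has the optimal constant. A better order requires a path adapted to samples, and then $4/N$ is the limit.

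# Appendices

We round weights to polynomially many bits and simulate finite distributions with fair coins. This changes weights by negligible relative amounts and experiments by negligible total variation, which we absorb into $\mathrm{negl}$.

## A Hiding the density of states

**Lemma 5 (Sets of hidden density).** *Assume SXDH, and let $B$ be polynomially bounded in $\lambda$. There are an absolute constant $C$, a product $Y$ of copies of $G_1$ and $G_2$ with $\log|Y|\le B+C\lambda^2$, and two efficient procedures with the following properties.*

*The generator takes $\delta\in[e^{-B},2^{-C\lambda^2}]$. It outputs a key, which defines an efficiently recognizable set $S\subset Y$, and a secret sampler. Except with probability $1/P$, the sampler is uniform on $S$ and*

$$
(1-1/P)\,\delta\le|S|/|Y|\le\delta .
$$

*The simulator outputs a key and a sampler without being given $\delta$. The key together with polynomially many samples is indistinguishable between the two procedures, given the groups and uniformly in $\delta$.*

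*Proof.* Let $\mathbb F=\mathbb Z/P\mathbb Z$. The pairing lets anyone test a bilinear equation between entries encoded in $G_1$ and entries encoded in $G_2$. We build $S$ as a product $S_1\times S_2$ of two independently generated sets.

**Step 1: the order of magnitude.** Let $1\le r<m$, and choose a uniform $r$-dimensional subspace $V\subset\mathbb F^m$. The key consists of $m$ independent uniform vectors of $V$, encoded in $G_2$. Let $S_1\subset G_1^m$ be the set of $[\mathbf x]_1$ such that $\mathbf x$ is orthogonal to all the key vectors. The sampler encodes a uniform vector of $V^\perp$.

A union bound over the hyperplanes of $V$ shows that the key vectors span $V$, except with probability $P^{r-m}\le1/P$. When they do, $S_1$ has density $P^{-r}$ and the sampler is uniform on it.

To hide $r$, we use a standard consequence of SXDH [15, 16]. In either group, the encoding of a uniform matrix of polynomial size is indistinguishable from that of $\mathbf f\mathbf g^\top$, for uniform vectors $\mathbf f$ and $\mathbf g$. Indeed, a hybrid over coordinates shows that $([\mathbf g],[f_1\mathbf g])$ is indistinguishable from uniform. A hybrid over rows then gives the claim.

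The samples are the columns of a basis matrix of $V^\perp$ times a uniform matrix. We may therefore replace them by independent random multiples of one uniform vector $\mathbf x_0\in V^\perp$. Next, working in $G_2$, we replace the key vectors by independent random multiples of one uniform vector $\mathbf v_0\in V$. In both reductions, the test chooses $V$ itself.

Except with probability $2/P$, both vectors are nonzero. Given this, their joint law is invariant under $(\mathbf v_0,\mathbf x_0)\mapsto(T\mathbf v_0,T^{-\top}\mathbf x_0)$ for every invertible $T$. This action is transitive on pairs of nonzero orthogonal vectors, so the pair is uniform among them. The simulator draws such a pair, which does not require $r$.

**Step 2: the leading digits.** Let $1\le\mu<2^{4\lambda}$ be an integer. Fix a NAND circuit of size $O(\lambda)$ that takes the $4\lambda$-bit integers $z$ and $\mu$ and tests whether $z<\mu$. Wire $0$ carries the constant $1$. The wires of $\mu$ are *secret*. The wires of $z$ and the gate outputs are *free*, and there are $n_1=O(\lambda)$ of them.

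Give each wire two values $v_i,v_i'\in\mathbb F$. For the constant and secret wires, both are fixed to the bit on the wire. Impose the equations

$$
\begin{aligned}
v_iv'_0-v_0v'_i&=0&&\text{for each free wire }i,\\
v_iv'_i-v_iv'_0&=0&&\text{for each bit }i\text{ of }z,\\
v_iv'_j+v_kv'_0-v_0v'_0&=0&&\text{for each gate }k=\mathrm{NAND}(i,j),\\
v_{\rm out}v'_0-v_0v'_0&=0.
\end{aligned}
$$

These are $n_2=O(\lambda)$ equations of the form $\sum_{ij}\Gamma_{ij}v_iv'_j=0$. They have exactly $\mu$ solutions, one for each $z<\mu$.

We encode the solutions as in [14]. For uniform $\alpha,\beta\in\mathbb F$, define the column vectors

$$
\mathbf a=(1,\alpha)^\top,\qquad \mathbf u=\beta\mathbf a+(0,1)^\top .
$$

Define $\mathbf a',\mathbf u'$ independently in the same way. Unprimed vectors are encoded in $G_1$, and primed vectors in $G_2$. The commitments to wire $i$ are

$$
\mathbf c_i=v_i\mathbf u+r_i\mathbf a,\qquad
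\mathbf c'_i=v'_i\mathbf u'+r'_i\mathbf a', \tag{1}
$$

where $r_0=r_0'=0$. The key encodes $\mathbf a,\mathbf u,\mathbf a',\mathbf u'$ and the commitments to the secret wires, made with uniform $r_i,r'_i$.

A candidate string encodes a pair $(\mathbf c_i,\mathbf c_i')\in\mathbb F^2\times\mathbb F^2$ for each free wire, and a pair $(\mathbf h,\mathbf h')\in\mathbb F^2\times\mathbb F^2$ for each equation. It belongs to $S_2$ if, for each equation,

$$
\sum_{ij}\Gamma_{ij}\,\mathbf c_i\mathbf c_j'^{\top}
=\mathbf h\,\mathbf a'^{\top}+\mathbf a\,\mathbf h'^{\top}. \tag{2}
$$

*Counting.* The pairs $(\mathbf u,\mathbf a)$ and $(\mathbf u',\mathbf a')$ are bases of $\mathbb F^2$, so every candidate commitment has a unique representation (1). The right side of (2) ranges over the span of $\mathbf u\mathbf a'^\top$, $\mathbf a\mathbf u'^\top$ and $\mathbf a\mathbf a'^\top$. As a linear map of $(\mathbf h,\mathbf h')$, it has kernel $\{(\tau\mathbf a,-\tau\mathbf a'):\tau\in\mathbb F\}$. On the left side, the coefficient of the remaining basis matrix $\mathbf u\mathbf u'^\top$ is $\sum\Gamma_{ij}v_iv_j'$.

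Hence (2) has exactly $P$ solutions if the wire equation holds, and none otherwise. It follows that $|S_2|=\mu P^{2n_1+n_2}$. There are $P^{4n_1+4n_2}$ candidates, so $S_2$ has density $\mu P^{-k}$, where $k=2n_1+3n_2$.

*Sampling.* Choose $z<\mu$ uniformly and evaluate the circuit. Commit to the free wires with uniform $r_i,r_i'$. For each equation, draw a uniform $\tau$ and set

$$
\mathbf h=\Big(\sum_{ij}\Gamma_{ij}v_ir'_j\Big)\mathbf u+\tau\mathbf a,
\qquad
\mathbf h'=\sum_{ij}\Gamma_{ij}r_i\mathbf c'_j-\tau\mathbf a'. \tag{3}
$$

Substituting (1) shows that (3) solves (2), and $\tau$ makes it a uniform solution. The output is therefore uniform on $S_2$.

*Hiding.* The key and the samples can be produced from the encodings of $\mathbf a,\mathbf u,\mathbf a',\mathbf u'$ alone. By SXDH, the encodings of $(\alpha,\beta,\alpha\beta+1)$ and $(\alpha,\beta,\alpha\beta)$ are both indistinguishable from uniform. We may thus replace $\mathbf u$ by $\beta\mathbf a$, and likewise $\mathbf u'$ by $\beta'\mathbf a'$.

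After this change, all commitments to wires $i\ne0$, in the key and in the samples, are independent uniform multiples of $\mathbf a$ or $\mathbf a'$. Formula (3) still solves (2), and the kernel is unchanged. So, given all the commitments, the pairs $(\mathbf h,\mathbf h')$ are independent uniform solutions of (2). The joint law no longer depends on $\mu$. The simulator runs this modified experiment with $\mu=1$.

**Step 3: the product.** Let $m=\lceil B/\log P\rceil+3$, and let $Y$ be the product of $G_1^m$ with the space of candidates. Then $\log|Y|\le B+O(\lambda^2)$.

Choose the integer $r$ with $P\le\delta P^{k+r}<P^2$, and let $\mu=\lfloor\delta P^{k+r}\rfloor$. For $C$ large enough, $\delta P^k\le1$, which gives $r\ge1$. The bound $\delta\ge e^{-B}$ gives $r<m$. The density of $S_1\times S_2$ is $\mu P^{-k-r}$, which lies in $[(1-1/P)\delta,\delta]$.

Simulating the two factors in turn proves indistinguishability. It is uniform in $\delta$, because a circuit can have the worst $\delta$ built in. ∎

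**Proof of Theorem 1.** *Reading the model does not help.*

Set $\lambda=\lceil n^{\varepsilon/3}\rceil$. Then "polynomial" and "negligible" mean the same in $\lambda$ as in $n$. Let $b=\lceil B/\log2\rceil+\lambda$, and take

$$
X=\{1,\dots,2^b\}\times Y,
$$

with $Y$ from Lemma 5. This gives $\log|X|=O(B+n^\varepsilon)$.

Fix a reference $\bar w\in\mathcal W$, and let $y_*$ be its heaviest level. Since $\bar w_{y_*}\ge1/|\mathcal Y|$, this level is not rare for large $n$. Assign to the other levels disjoint intervals $I_y\subset\{1,\dots,2^b\}$, with

$$
|I_y|=\lfloor2^b\bar w_y\rfloor\quad(y\notin\mathcal R),\qquad
|I_y|=2^{b-\lambda}\quad(y\in\mathcal R).
$$

They fit because $|\mathcal Y|2^{-\lambda}\le\bar w_{y_*}$, and they do not depend on $w$.

For each rare $y$, generate an independent set $S_y$ by Lemma 5 with $\delta=2^\lambda w_y$. This is allowed because $2^\lambda e^{-n^\varepsilon}\le2^{-C\lambda^2}$ for large $n$. For the other levels $y\neq y_*$, let $S_y=Y$. Define $t=y$ on $I_y\times S_y$, and $t=y_*$ everywhere else. A circuit for $t$ is assembled from the intervals and the keys.

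*(i)* Suppose that all calls to the generator succeed, which fails with probability at most $|\mathcal Y|/P$. Each level $y\ne y_*$ then has weight $w_y(1+\mathrm{negl})$. The weight of $y_*$ therefore has negligible absolute error. That weight is at least an inverse polynomial, so its relative error is negligible too.

*(ii)* We modify the experiment twice.

In the first modification, a query $\varphi$ is answered by drawing $y$ with probability proportional to $\varphi(y)w_y$, and then a point of level $y$. For $y\ne y_*$, this uses a uniform element of $I_y$ and the sampler of $S_y$. For $y=y_*$, it uses rejection sampling from $p_0$, stopped after $\lambda|\mathcal Y|$ trials. By (i), and since there are polynomially many queries, the experiment changes by negligible total variation. It now runs in polynomial time.

In the second modification, we replace the key and the sampler of each rare level by simulated ones, one level at a time. By Lemma 5, each of these polynomially many replacements is indistinguishable. This is uniform in $w$ and in the level, since both can be built into the test.

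In the final experiment, $w$ is used only to draw the levels. A blind estimator $A'$ can therefore run it. It builds the simulated model, forwards the queries of $A$, turns each returned level into a point, and outputs what $A$ outputs. It obeys the same sampling restrictions as $A$.

For the last claim, clip all outputs to $[-J,J]$, where $J=D\max_{\mathcal Y}|y|$. This interval contains every possible value of $\log Z_1$, so clipping does not increase any error. Take $w$ on which the clipped $A'$ has MSE at least $r$. The squared distance from the output to $\log\sum_yw_ye^{Dy}$, divided by $4J^2$, can serve as the acceptance probability of an efficient test. By (ii), the expected squared distance is at least $r-\mathrm{negl}$ for $A$.

Unfaithful models contribute negligibly to this expectation. On faithful models, $\log Z_1$ differs negligibly from $\log\sum_yw_ye^{Dy}$. So some faithful model has MSE at least $r-\mathrm{negl}$. ∎

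## B A limited number of distributions

Appendices B and C use perturbations of a discretized Gaussian. Let

$$
\mathcal Y=D^{-4}\mathbb Z\cap[-4D,4D].
$$

For $\eta\le\frac12$, let $\mathcal G_\eta$ be the set of $C^2$ functions $g$ that vanish on $(-\infty,\sqrt D]$ and satisfy $|g''|\le\eta/2$. Define probability vectors on $\mathcal Y$ by

$$
w^g_y\propto e^{-y^2/2+g(y)},\qquad \nu^g_\theta(y)\propto e^{\theta y}w^g_y .
$$

Lemma 6 in Appendix D shows that this class is admissible. It also shows that the faithful models are $(1-\eta,1+\eta)$-regular for fixed $\eta$ and large $D$, and $(1-o(1),1+o(1))$-regular if $\eta\to0$. All our lower bounds are at least inverse polynomials. By Theorem 1, it therefore suffices to prove them for blind estimators on this class.

We use the step function $s$ that equals $0$ on $(-\infty,0]$, equals $6x^5-15x^4+10x^3$ on $[0,1]$, and equals $1$ on $[1,\infty)$. It is $C^2$, with $0\le s'\le2$ and $|s''|\le6$.

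**Proof of Theorem 2.** *Large error below the threshold.*

Let $\Delta=D/K$. The hypotheses give $\Delta^2\ge8\log D$, so $\Delta\to\infty$. Set

$$
\kappa=\frac{\gamma}{100},\qquad m=\lceil K/\kappa\rceil,\qquad
\ell=\frac Dm,\qquad a=\frac{\eta\ell^2}{12},\qquad
\rho=\Big(1-\frac\gamma4\Big)\frac\Delta2 .
$$

Then $\kappa\Delta/2\le\ell\le\kappa\Delta$.

*The hard family.* Divide $[0,D]$ into the cells $[(i-1)\ell,i\ell]$, for $1\le i\le m$. Call a cell *active* if it lies in $[\kappa D,D]$. For independent uniform signs $\sigma_i$, let

$$
g(y)=a\sum_{i\text{ active}}\sigma_i\,s\big(y/\ell-i+1\big).
$$

Each summand varies only within its own cell. Hence $g\in\mathcal G_\eta$ for large $D$, and $|g'|\le\ell$.

*Samples stay in short windows.* Call $[\theta-\rho,\theta+\rho]$ the *window* of $\theta$. We have $\rho^2/2\ge(1-\gamma/2)\Delta^2/8$ and $(\rho+1)\ell\le\kappa\Delta^2$. By Lemma 6(iii), the probability that any sample leaves its window is at most

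$$
2Ne^{-\rho^2/2+(\rho+1)\ell}\le2e^{-\gamma\Delta^2/16+\kappa\Delta^2}=o(1). \tag{4}
$$

At a cost $o(1)$ in total variation, we may therefore draw each sample from its law conditioned on its window. That conditional law depends only on the signs of the cells that meet the window. All other summands of $g$ are constant there, and cancel in the normalization.

*Many signs stay unknown.* At the start, reveal the signs of the cells that meet the windows of $0$ and $D$. Whenever a new $\theta$ is queried, reveal the signs for its window. Given everything observed or revealed, the other signs remain independent and uniform.

Each endpoint window meets at most $\rho/\ell+1$ cells, and any other window meets at most $2\rho/\ell+2$. So at most

$$
K(2\rho/\ell+2)\le(1-\gamma/4+2\kappa)m
$$

signs are revealed. There are at least $(1-\kappa)m-1\ge(1-2\kappa)m$ active cells. The set $U$ of unrevealed active cells therefore satisfies

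$$
|U|\ge(\gamma/4-4\kappa)m\ge20K .
$$

*These signs shift the answer.* We have

$$
\log Z_1=\log\sum_ye^{Dy-y^2/2+g(y)}-\log\sum_ye^{-y^2/2+g(y)}.
$$

By Lemma 6(i), the second term is independent of the signs up to $o(1)$. By (4), restricting the first sum to the window of $D$ changes its logarithm by $o(1)$. Every cell of $U$ lies to the left of that window, where its summand equals $a\sigma_i$. Hence, uniformly in the signs,

$$
\log Z_1=F+a\sum_{i\in U}\sigma_i+o(1),
$$

where $F$ depends only on what has been revealed.

A sum of $k\ge16$ uniform signs has atoms of mass at most $k^{-1/2}$, spaced by $2$. So it falls in any given interval of length $\sqrt k/2$ with probability at most $(\sqrt k/4+1)/\sqrt k\le1/2$. With probability at least $1/2-o(1)$, the error is therefore at least $a\sqrt{20K}/4-o(1)\ge a\sqrt K$. Since $a\ge\eta\kappa^2D^2/(48K^2)$, the theorem follows. ∎

**Proof of Proposition 3.** *Matching upper bounds.*

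*(i)* Divide $[0,D]$ into $k=K-1$ intervals of length $\delta=D/k$, with midpoints $m_j$. Draw $\theta_j$ uniformly in the $j$-th interval. Let $\bar t_j$ be the mean of $t$ over $N/k$ samples at $\theta_j$. The estimator

$$
\delta\sum_{j=1}^k\Big(\bar t_j-\frac{L+M}2(\theta_j-m_j)\Big)
$$

has mean $\int_0^D\psi'=\log Z_1$. The function $\psi'(\theta)-\frac{L+M}2\theta$ is $\frac{L-M}2$-Lipschitz, and $\mathrm{Var}_\theta(t)=\psi''(\theta)\le L$. So the variance is at most

$$
k\delta^2\Big(\frac{(L-M)^2\delta^2}{48}+\frac{Lk}N\Big),
$$

which is the stated bound.

*(ii)* We use [9, Corollary 6]. Consider NCE between $p$ and $p'$ with $n_0$ independent samples, half from each, and let $\omega=\frac12\sum pp'/(p+p')$. If $n_0\omega\ge16\log(2/\delta)$, then with probability at least $1-\delta$ the error in the log ratio is at most $2\sqrt{\log(2/\delta)/(n_0\omega)}$.

Let $p$ and $p'$ have parameters $\theta$ and $\theta+\Delta$, where $\Delta=D/K$. Choose $\theta_*$ between them so that $\Delta\psi'(\theta_*)=\psi(\theta+\Delta)-\psi(\theta)$, and let $p_*$ be the corresponding distribution. This choice makes $\mathrm{KL}(p_*\|p)=\mathrm{KL}(p_*\|p')$. One of the two parameters is within $\Delta/2$ of $\theta_*$, so the common value is at most $L\Delta^2/8$. Therefore

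$$
\log\frac{\min(p,p')}{p_*}\ge-\frac{L\Delta^2}8-\Delta\,|t-\psi'(\theta_*)|.
$$

Jensen's inequality under $p_*$ gives

$$
\omega\ge\frac14\sum\min(p,p')\ge\frac14\exp\Big(-\frac{L\Delta^2}8-\Delta\sqrt L\Big).
$$

Take $n_0=N/K$ and $\delta=1/(10K)$. With probability at least $9/10$, each of the $K$ steps then has error at most $\zeta/(2K)$. ∎

## C An unlimited number of distributions

**Proof of Theorem 4.** *Limits on the choice of path.*

We take $g=\xi u$, for a function $u$ chosen below. We give $\xi\in[-\xi_0,\xi_0]$ the prior density $\xi_0^{-1}\cos^2(\pi\xi/2\xi_0)$, whose Fisher information is $\pi^2/\xi_0^2$.

Write $\Psi(\xi)$ for $\log Z_1$. In each case, $u$ vanishes outside the rare levels and satisfies $0\le u\le4D$ on $\mathcal Y$. Hence

$$
\Psi'(\xi)=\mathbb E_{\nu^g_D}u-\mathbb E_{\nu^g_0}u=\mathbb E_{\nu^g_D}u-o(1).
$$

Condition on the coins of the blind estimator. The answer to a query $\varphi$ has law proportional to $\varphi(y)e^{-y^2/2+\xi u(y)}$, so its score in $\xi$ is $u(y)-\mathbb E_{\varphi,\xi}u$. The scores of successive answers are martingale differences, so their variances add. The transcript takes finitely many values, with probabilities that are smooth in $\xi$. The van Trees inequality [20] thus gives

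$$
\mathbb E\,\mathrm{MSE}\ \ge\
\frac{(\mathbb E\,\Psi'(\xi))^2}{\sum_{i=1}^N\mathbb E\,\mathrm{Var}_{\varphi_i,\xi}(u)+\pi^2/\xi_0^2}, \tag{5}
$$

where the expectations include the prior. The bounds below do not depend on the coins, so they hold after averaging over them.

For (a) and (b), we use the ramp

$$
u(y)=\int_{-\infty}^y s(z/y_0-1)\,dz .
$$

It vanishes below $y_0$, is $1$-Lipschitz, and satisfies $|u''|\le2/y_0$ and $u(y)\ge y-2y_0$. By Lemma 6(ii),

$$
\Psi'\ge D-\xi_0-2y_0-o(1).
$$

*(a)* Take $y_0=D^{3/4}$ and $\xi_0=D^{1/4}$. Then $|g''|\le2D^{-1/2}$ and $\Psi'\ge(1-o(1))D$. On the geometric path, $\mathrm{Var}(u)\le\mathrm{Var}(y)\le1+o(1)$. Substituting in (5) gives $(1-o(1))D^2/N$.

*(b)* Take $y_0=D/8$ and $\xi_0=\eta D/32$. Then $g\in\mathcal G_\eta$ and $\Psi'\ge D/2$. Given the coins, each query $\varphi_i$ is fixed. We have $\mathrm{Var}_{\varphi_i,\xi}(u)=\partial_\xi\mathbb E_{\varphi_i,\xi}u$, and the prior density is at most $1/\xi_0$. Hence

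$$
\mathbb E\,\mathrm{Var}_{\varphi_i,\xi}(u)
\le\frac1{\xi_0}\int_{-\xi_0}^{\xi_0}\partial_\xi\mathbb E_{\varphi_i,\xi}u\;d\xi
\le\frac{4D}{\xi_0}=\frac{128}\eta .
$$

So (5) is at least $(1-o(1))\eta D^2/(512N)$.

*(c)* Take $u(y)=s(3y/D-1)$ and $\xi_0=1$. Then $|g'|=O(D^{-1})$ and $|g''|=O(D^{-2})$. By Lemma 6(ii) and Chebyshev's inequality, $\nu_D^g$ puts mass $1-o(1)$ above $2D/3$. Hence $\Psi'=1-o(1)$.

Since $0\le u\le1$, its variance is at most $1/4$ under every query. So (5) is at least $(1-o(1))/(N/4+\pi^2)$. Finally, $|\Psi'|\le1$, so $\Psi(\xi)$ is always within $1$ of the known number $\Psi(0)$. ∎

## D Useful Lemma

**Lemma 6 (Perturbed Gaussian densities of states).** *The following hold as $D\to\infty$, uniformly over $\eta\le\frac12$, $g\in\mathcal G_\eta$ and $\theta\in[0,D]$.*

*(i) The normalizers of the $w^g$ agree up to a factor $1+\mathrm{negl}$. The class is admissible with $n=D$, $\varepsilon=\frac12$, $\mathcal R=\{y>\sqrt D\}$ and $B=O(D^2)$.*

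*(ii) The mean of $\nu^g_\theta$ is within $\|g'\|_\infty+o(1)$ of $\theta$. Its variance lies between $\frac1{1+\eta/2}-o(1)$ and $\frac1{1-\eta/2}+o(1)$. The same bounds hold for $\psi''(\theta)$ in a faithful model.*

*(iii) If $\|g'\|_\infty\le\ell$ and $\ell+1\le\rho\le D$, then $\nu_\theta^g(|y-\theta|>\rho)\le2e^{-\rho^2/2+(\rho+1)\ell}$.*

*Proof.* Integrating the bound on $g''$ gives $|g'(y)|\le|y|/4$ and $|g(y)|\le y^2/8$.

*(i)* The unnormalized weights lie in $[e^{-10D^2},1]$, and the weight at $0$ equals $1$. They do not depend on $g$ outside $\mathcal R$, and they are at most $e^{-3D/8}$ on $\mathcal R$. Since $|\mathcal Y|=O(D^5)$, the claims follow.

*(ii)* Consider the density on $\mathbb R$ proportional to $e^{-V}$, where $V(y)=y^2/2-\theta y-g(y)$. We have $1-\eta/2\le V''\le1+\eta/2$. Its variance is at least $1/\sup V''$ by the Cramér–Rao inequality, and at most $1/\inf V''$ by the Brascamp–Lieb inequality [21]. Its mean is $\theta+\mathbb Eg'$, because $\mathbb EV'=0$.

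The mode lies in $[0,4D/3]$. By strong convexity, the region $|y|>3D$ contributes $e^{-\Omega(D^2)}$ to the mass and to the first two moments. On $[-5D,5D]$ we have $|V'|=O(D)$. So $\nu^g_\theta(y)$ is within a factor $1+O(D^{-3})$ of the mass of the interval of length $D^{-4}$ centred at $y$. The discrete and continuous means and variances therefore differ by $O(1/D)$.

In a faithful model, $\psi''(\theta)$ is the variance of $t$, which differs negligibly from the variance of $\nu_\theta^g$.

*(iii)* With $z=y-\theta$, the continuous density is proportional to $e^{-z^2/2+g(\theta+z)-g(\theta)}$. By Jensen's inequality, the integral of this function is at least $\sqrt{2\pi}\,e^{-\ell}$. For $\rho'\ge\ell$, the Gaussian tail bound gives

$$
\int_{|z|>\rho'}e^{-z^2/2+\ell|z|}\,dz\le\sqrt{2\pi}\;e^{-\rho'^2/2+\rho'\ell}.
$$

Take $\rho'=\rho-D^{-4}$, and pass to the grid as in (ii). This costs a factor $1+o(1)\le2$. ∎
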